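# Certifying Distributional Robustness without Adversarial Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein robustness certificate of Sinha, Namkoong, Volpi and Duchi is computed by finding a worst-case perturbation of every data point. We ask whether finding these perturbations is necessary. If a model can only be evaluated, one useful perturbation of a $d$-dimensional input costs $\Omega(d)$ evaluations. We show that the *value* of the best perturbation can be estimated to relative error $\epsilon$ with $O(\tau/(\gamma\epsilon)+\epsilon^{-2})$ evaluations, where $\gamma$ is the penalty and $\tau$ bounds the nuclear norm of the input Hessian. This rate is optimal whenever it is below $d$. For networks of any depth and width that meet the layerwise smoothness condition of Sinha et al., it gives the certificate from $O(\sqrt d)$ evaluations per point. The two activations they recommend behave differently: $\sqrt d$ is optimal for ELU networks, while for sigmoid networks the number of evaluations need not depend on $d$.

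## 1 Introduction

Consider a trained model with loss $\ell(\theta;z)$ on inputs $z\in\mathbb R^d$, with labels held fixed. Let $W_c$ be the optimal transport cost for $c(z,z_0)=\frac12\|z-z_0\|^2$. Sinha et al. [1] certify the model around a distribution $P_0$ through the duality bound

$$
\sup_{P:\,W_c(P,P_0)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\mathbb E_{P_0}[\phi_\gamma(\theta;Z)],
\qquad
\phi_\gamma(\theta;z_0):=\sup_z\{\ell(\theta;z)-\gamma c(z,z_0)\}.
\tag{1}
$$

When the penalty $\gamma$ exceeds the smoothness constant $L$ of the loss, the inner problem is strongly concave. They solve it by gradient ascent and read the certificate off the resulting adversarial examples.

The right side of (1), however, uses only one number from each maximization. *Is that number easier to obtain than the adversarial example?* The question matters to an auditor who may run a model but has no access to its weights or gradients. We therefore count evaluations of the loss.

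Fix $\theta$ and $z_0$, and write

$$
f(x):=\ell(\theta;z_0+x),\qquad h(x):=f(x)-\tfrac\gamma2\|x\|^2,\qquad \Gamma:=\sup_x h(x)-f(0).
$$

We call $\Gamma=\phi_\gamma(\theta;z_0)-\ell(\theta;z_0)$ the *gap*, and we measure errors relative to it. A few random directional derivatives estimate $\|\nabla f(0)\|$, which determines $\Gamma$ within a factor $(\gamma+L)/(\gamma-L)$. To our knowledge, earlier methods that remove this fixed factor all use at least order $d$ evaluations. We obtain the following rates, for fixed $\gamma/L>1$.

| Class of losses | Evaluations to estimate $\Gamma$ to relative error $\epsilon$ |
|---|---|
| All $L$-smooth losses | $\Theta(d)$ for fixed small $\epsilon$ |
| Hessian nuclear norm at most $\tau$ | $\Theta(\tau/(\gamma\epsilon)+\epsilon^{-2})$, when this is at most $d$ |
| ELU networks certified as in [1] | $\Theta(\sqrt d)$ for fixed small $\epsilon$ |
| Sigmoid networks certified as in [1] | $O(\epsilon^{-2}\log^2(1/\epsilon))$ and $\Omega(\min\{d,\epsilon^{-2}\})$ |

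In every row, finding a perturbation that attains half of the gap takes $\Omega(d)$ evaluations.

Our method takes ascent steps with very noisy gradient estimates and does not average the noise away. Its iterates are useless as attacks, because they lie far outside the adversary's budget. But each iterate is a good perturbation plus nearly isotropic noise, and the loss barely responds to that noise. We evaluate the loss at the noisy point and subtract only the cost of the good perturbation, whose length we can estimate without knowing its direction.

**Black-box attacks and zeroth-order optimization.** We use the Gaussian gradient estimator of Nesterov and Spokoiny [2], which also underlies black-box attacks [3]. Yue et al. [4] and Malladi et al. [5] showed that the trace of the Hessian can replace the dimension in zeroth-order convergence rates, and we build on this idea. It does not directly help to maximize $h$, because the penalty adds curvature in all $d$ directions.

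The closest geometric result is due to Fawzi et al. [6]. They show that the distance to a decision boundary within a random $m$-dimensional subspace is about $\sqrt{d/m}$ times the true distance, provided that curvature times distance is $O(m/d)$. When this product is constant, their condition requires $m\gtrsim d$.

**Certification and estimation of optimal values.** Curvature-based certificates [7] solve a convex inner problem, as [1] does. Randomized smoothing [8] uses a dimension-free number of evaluations, but it certifies a smoothed model rather than the given one. Ashtiani et al. [9] study certification and attacks with label queries. Estimating an optimal value is known to be easier than finding an optimizer for quadratics with access to matrix entries [10] and for linear regression [11]. Our lower bounds use the hidden-direction method of Nemirovski and Yudin [12].

## 2 Proposed approach

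We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ for the Frobenius and nuclear norms, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz with $L<\gamma$, and $\|\nabla^2f\|_{\rm nuc}\le\tau$ almost everywhere, where $L\le\tau\le dL$.

Set $\kappa:=\gamma/(\gamma-L)$. The maximizer $x^\star$ of $h$ satisfies $x^\star=\nabla f(x^\star)/\gamma$. With $D:=\|x^\star\|$, strong concavity and smoothness give

$$
\frac{\gamma}{2\kappa}\|x-x^\star\|^2\le h(x^\star)-h(x)\le\gamma\|x-x^\star\|^2,
\qquad\text{so}\qquad
\frac{\gamma D^2}{2\kappa}\le\Gamma\le\gamma D^2.
\tag{2}
$$

Algorithms may be randomized and adaptive. They know the constants in our assumptions and receive exact values of $f$. An algorithm **$\epsilon$-estimates the gap** if, given any tolerance $\eta>0$, it returns $\widehat\Gamma$ with $|\widehat\Gamma-\Gamma|\le\epsilon\Gamma+\eta$ with probability at least $2/3$. The tolerance only absorbs finite-difference errors, and the number of evaluations may not depend on it.

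The method rests on two facts. The first describes a Gaussian gradient estimate exactly.

**Lemma 1.** *Fix $v\in\mathbb R^d$ and let $G\in\mathbb R^{d\times m}$ have independent $\mathsf N(0,1/m)$ entries. Then*

$$
\|G^\top v\|^2=Q\|v\|^2,\qquad GG^\top v=Qv+\xi,
$$

*where $Q\sim\chi^2_m/m$ and, given $Q$, the vector $\xi$ is centered Gaussian with covariance at most $(Q\|v\|^2/m)I$.*

The noise $\xi$ has length about $\|v\|\sqrt{d/m}$, which is much larger than $\|v\|$ when $m\ll d$. The second fact bounds its effect on the loss and on the gradient without reference to $d$.

**Lemma 2.** *Let Assumption 1 hold and let $\xi\sim\mathsf N(0,\Sigma)$ with $\Sigma\preceq s^2I$. For every $w\in\mathbb R^d$,*

$$
\|\nabla f(w+\xi)-\nabla f(w)\|_{L^4}\le Cs\sqrt{L\tau},
\qquad
\|f(w+\xi)-f(w)\|_{L^2}\le s\|\nabla f(w)\|+C\tau s^2.
$$

Both lemmas are proved in Appendix A.1. They suggest running the contraction $x\mapsto\nabla f(x)/\gamma$ with sketched gradients.

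> **Algorithm 1** (estimating the gap by sketched ascent)
>
> **Input:** sketch sizes $m_1,\dots,m_T$. Set $x_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Draw $G_t\in\mathbb R^{d\times m_t}$ with independent $\mathsf N(0,1/m_t)$ entries.
> 2. Compute $y_t=G_t^\top\nabla f(x_{t-1})/\gamma$ by finite differences, using $m_t+1$ evaluations.
> 3. Set $x_t=G_ty_t$.
>
> **Return** $\widehat\Gamma=f(x_T)-f(0)-\frac\gamma2\|y_T\|^2$.

The last line charges for $\|y_T\|^2$, whereas an attacker would pay for the much larger $\|x_T\|^2$.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon\in(0,1/2]$ and $\eta>0$. With suitable sketch sizes, Algorithm 1 makes at most*

$$
C\kappa^4\Big(\frac{\tau}{\gamma\epsilon}+\frac1{\epsilon^2}\Big)
$$

*evaluations and satisfies $\|\widehat\Gamma-\Gamma\|_{L^2}\le\epsilon\Gamma+\eta$.*

Appendix A.2 gives the proof. By Chebyshev's inequality, the same order of evaluations suffices to $\epsilon$-estimate the gap. The proof also shows that $\frac12\|y_T\|^2$ estimates the transport cost $D^2/2$ to relative error $O(\sqrt\epsilon)$. The average of these costs over the data is the radius at which (1) is tight.

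For very small $\epsilon$, it is better to run the contraction with full finite-difference gradients. By (2), this takes $C\kappa d\log(\kappa/\epsilon)$ evaluations.

## 3 Certificate of robustness and optimality

### 3.1 Certificate of robustness

To certify a data set, we need not estimate each gap accurately. The randomized debiasing of Rhee and Glynn [13] lets the errors average out.

**Corollary 1.** *Let $\widehat P_n$ be the empirical distribution of $n$ points. Suppose that Assumption 1 holds at each point and that every gap is at most a known $B>0$. There is an estimator $\widehat\Phi$ with*

$$
\mathbb E\,\widehat\Phi=\mathbb E_{\widehat P_n}[\phi_\gamma(\theta;Z)],\qquad \operatorname{Var}\widehat\Phi\le CB^2/n,
$$

*whose expected number of evaluations per point is at most $C\kappa^4(\tau/\gamma+\sqrt d)$. With probability at least $1-\delta$, simultaneously for all $\rho\ge0$,*

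$$
\sup_{P:\,W_c(P,\widehat P_n)\le\rho}\mathbb E_P[\ell(\theta;Z)]\le\gamma\rho+\widehat\Phi+\frac{CB}{\sqrt{n\delta}}.
$$

The proof is in Appendix A.3. If the loss is $A$-Lipschitz, one may take $B=A^2/(2\gamma)$. The added error has the same order in $n$ as the sampling error of a test set.

### 3.2 Lower bounds

Both terms in Theorem 1 are necessary, and no comparable saving is available to an attacker. By rescaling the loss we may take $\gamma=1$.

**Theorem 2.** *Let $\gamma=1$, $L=1/2$, $\tau\in[1/2,d/2]$ and $\epsilon\le c$.*

*(a) Any algorithm that $\epsilon$-estimates the gap for all $f$ satisfying Assumption 1 needs at least $c\min\{d,\ \tau/\epsilon+\epsilon^{-2}\}$ evaluations.*

*(b) The lower bound $c\min\{d,\epsilon^{-2}\}$ already holds for the logistic losses $f(x)=\log(1+e^{\langle g,x\rangle})$ with $\|g\|^2\le1/2$.*

*(c) For any algorithm that outputs a perturbation $\widehat x$ after $N$ evaluations, one of these logistic losses has $\Gamma>0$ and $\mathbb E[h(\widehat x)-f(0)]\le\Gamma\sqrt{(N+1)/d}$.*

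We prove this in Appendix A.4. Part (c) is a standard argument, included for comparison. Taking $\tau=dL$ in part (a) shows that smoothness alone does not make certification cheaper than attack.

## 4 Bounds for neural networks

Let $F_0(z)=z$ and $F_l=\sigma_l(W_lF_{l-1}+b_l)$ for $l=1,\dots,J$. Each $\sigma_l$ applies a scalar function coordinatewise, with $|\sigma_l'|\le L_l^0$ and with $\sigma_l'$ being $L_l^1$-Lipschitz. Convolutions and average pooling are included in the matrices $W_l$, which we assume nonzero. The loss is the softmax cross-entropy of the logits $F_J$.

As in [1, Section 4], we take $(L^0,L^1)$ to be $(1,1)$ for the ELU, $(1/4,1/10)$ for the sigmoid and $(1,0)$ for the identity. Define

$$
\alpha_l:=\prod_{j\le l}L_j^0\|W_j\|,\qquad
\alpha:=\alpha_J,\qquad
S:=\sum_{l=1}^J\frac{L_l^1}{(L_l^0)^2}\alpha_l,\qquad
\bar\gamma:=\sqrt2\,\alpha S+\alpha^2.
$$

The loss is $\sqrt2\alpha$-Lipschitz. Sinha et al. prove that $\|\nabla^2f\|\le\bar\gamma$, and this is their sufficient threshold for the penalty. The same number bounds a larger norm.

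**Proposition 3.** *For every such network, $\|\nabla^2f\|_F\le\bar\gamma$ almost everywhere. Hence, for $\gamma>\bar\gamma$, Assumption 1 holds with $L=\bar\gamma$ and $\tau=\bar\gamma\sqrt d$.*

The proof is in Appendix A.5. For any fixed ratio $\gamma/\bar\gamma>1$, Theorem 1 therefore uses $O(\sqrt d/\epsilon+\epsilon^{-2})$ evaluations, and Corollary 1 uses $O(\sqrt d)$ per point.

### 4.1 ELU networks need $\sqrt d$ evaluations

**Theorem 4.** *There are absolute constants $\gamma,\epsilon_0,c>0$ with the following property. Any algorithm that $\epsilon_0$-estimates the gap for all ELU networks with two hidden layers and $\bar\gamma\le\gamma/2$ needs at least $c\sqrt d$ evaluations. If it only evaluates points within distance $R$ of $z_0$, it needs at least $cd/R^2$.*

See Appendix A.6. The second statement explains why Algorithm 1 leaves the adversary's budget: a procedure that stays within a constant distance of $z_0$ needs order $d$ evaluations. The iterates of Algorithm 1 have norm of order $D\sqrt{d/m_t}$, which matches this trade-off.

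### 4.2 Sigmoid networks need a dimension-free number

The term $\tau/(\gamma\epsilon)$ in Theorem 1 reflects the bias that real Gaussian noise induces through the Laplacian. Circular complex Gaussian noise induces no bias in a polynomial. This classical fact underlies Wick ordering [14]. We cannot evaluate a network at complex inputs, but we can evaluate its Taylor polynomial there using real finite differences.

Let $T_k:=D^kf(0)/k!$ be the $k$th Taylor tensor. The next lemma shows that the Taylor series converges, in Frobenius norm, slightly beyond the largest perturbation that any penalty $\gamma\ge\bar\gamma$ permits.

**Lemma 3.** *Suppose that every $\sigma_l$ is the sigmoid or the identity, and let $r:=\sqrt2\alpha/\bar\gamma$. Then $\|\nabla^2f\|\le0.97\,\bar\gamma$, and*

$$
\|T_k\|_F\le C\bar\gamma r^2(1.05\,r)^{-k}\qquad\text{for all }k\ge1.
$$

We now modify Algorithm 1. Let $P_K(x):=\sum_{k=1}^KT_k[x,\dots,x]$, and let $G_t$ have independent circular complex Gaussian entries with $\mathbb E|G_{ij}|^2=1/m_t$. Starting from $x_0=0$, set

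$$
y_t=G_t^*\operatorname{Re}\nabla P_K(x_{t-1})/\gamma,\qquad
x_t=G_ty_t,\qquad
\widehat\Gamma=\operatorname{Re}P_K(x_T)-\tfrac\gamma2\|y_T\|^2.
\tag{3}
$$

**Theorem 5.** *For the networks of Lemma 3, every $\gamma\ge\bar\gamma$ and every $\epsilon\in(0,1/2]$, procedure (3) with suitable parameters $\epsilon$-estimates the gap from at most $C\epsilon^{-2}\log^2(1/\epsilon)$ evaluations at real inputs. The constant is independent of the dimension, width, depth and number of classes.*

Appendices A.7 and A.8 contain the proofs. Logistic losses belong to this class, so Theorem 2(b) shows that the bound is optimal up to the logarithms when $d\ge\epsilon^{-2}$.

## 5 Discussion and future work

Sinha et al. offer ELUs and sigmoids as alternative ways to make the adversary's problem concave. For an auditor who can only evaluate the model, they are not equivalent. An ELU is exactly linear on a half-line, which lets a network hide a vulnerability until it has been evaluated order $\sqrt d$ times. A sigmoid network with the same layerwise bound cannot do so.

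Our results have several limits. The curvature bounds are promises that the auditor does not verify, and they must hold globally. The layerwise bound is often very conservative, as [1] reports, although Theorem 1 can use any valid $L$ and $\tau$. We count exact evaluations, and Theorem 5 uses high-order differences that are sensitive to noise. We report no experiments.

For ELU networks we have settled the dependence on $d$, but not the joint dependence on $d$ and $\epsilon$. For small $\epsilon\ge d^{-1/2}$, the complexity lies between orders $\sqrt d+\epsilon^{-2}$ and $\sqrt d/\epsilon$. Noisy evaluations and non-Euclidean costs also remain open.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, assume $v\ne0$ and let $\Pi$ project onto $v^\perp$. Put $Q=\|G^\top v\|^2/\|v\|^2$. Then $GG^\top v=Qv+(\Pi G)(G^\top v)$, and $\Pi G$ is independent of $G^\top v$. Given $G^\top v$, the last term is Gaussian with covariance $(Q\|v\|^2/m)\Pi$. If $v=0$, take $Q$ independent of $G$ and $\xi=0$.

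For Lemma 2 we may assume $f\in C^2$, since mollification preserves both Hessian bounds. Let $b(w):=\mathbb Ef(w+\xi)-f(w)$. The heat equation gives

$$
|b(w)|=\Big|\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\nabla^2f(w+\sqrt t\,\xi)\big)\,dt\Big|\le\frac{\tau s^2}2.
$$

The gradient of $b$ is $2L$-Lipschitz. Comparing $b(w+te)$ with $b(w-te)$ for a unit vector $e$ yields

$$
2t|\langle\nabla b(w),e\rangle|\le\tau s^2+2Lt^2.
$$

Optimizing over $t$ gives $\|\nabla b(w)\|^2\le2L\tau s^2$.

By the Gaussian Poincaré inequality, the total variance of $\nabla f(w+\xi)$ is at most $s^2\sup\|\nabla^2f\|_F^2\le L\tau s^2$. Adding the squared bias,

$$
\mathbb E\|\nabla f(w+\xi)-\nabla f(w)\|^2\le3L\tau s^2.
$$

The norm inside this expectation is an $Ls$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and $L\le\tau$ give the $L^4$ bound.

Finally, the Poincaré inequality bounds the standard deviation of $f(w+\xi)$ by $s(\|\nabla f(w)\|+s\sqrt{3L\tau})$. Adding $|b(w)|$ gives the second claim. ∎

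### A.2 Proof of Theorem 1

We first assume exact directional derivatives. Let $v_t:=\nabla f(x_{t-1})/\gamma$, a vector that the algorithm never computes. By Lemma 1,

$$
x_t=Q_tv_t+\xi_t,\qquad\|y_t\|^2=Q_t\|v_t\|^2,
$$

where $Q_t$ is independent of $v_t$ and $\|Q_t-1\|_{L^4}\le C/\sqrt{m_t}$.

**Convergence of $v_t$.** Put $e_t:=\|v_t-x^\star\|_{L^4}$ and $k:=1+\tau/\gamma$. We have

$$
\gamma(v_{t+1}-x^\star)=[\nabla f(x_t)-\nabla f(Q_tv_t)]+[\nabla f(Q_tv_t)-\nabla f(v_t)]+[\nabla f(v_t)-\nabla f(x^\star)].
$$

Apply Lemma 2 to the first bracket, conditionally on $(v_t,Q_t)$, and smoothness to the other two. For an absolute constant $C_0$, this gives

$$
e_{t+1}\le(1-1/\kappa)e_t+C_0\sqrt{k/m_t}\,(D+e_t).
$$

Let $\lambda:=1-1/(2\kappa)$ and let $T$ be the least integer with $\lambda^{2T}\le\epsilon$. Choose

$$
m_t=\lceil16C_0^2\kappa^2k\lambda^{-2t}\rceil\quad(t<T),\qquad m_T=\lceil k/\epsilon+\epsilon^{-2}\rceil.
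$$

Since $e_1\le(L/\gamma)D\le\lambda D$, induction gives $e_t\le\lambda^tD$ for $t\le T$. In particular, $e_T^2\le\epsilon D^2$ and $\|v_T\|_{L^4}\le2D$. The number of evaluations is at most $C(\kappa^3k/\epsilon+\epsilon^{-2})$.

**The output.** Write $v=v_T$, $Q=Q_T$ and $m=m_T$. Then

$$
\widehat\Gamma-\Gamma=[f(x_T)-f(Qv)]+\big[f(Qv)-f(v)-\tfrac\gamma2(Q-1)\|v\|^2\big]+[h(v)-h(x^\star)].
$$

We have $\|\nabla f(x)\|\le\gamma(2D+\|x\|)$ for all $x$. By Lemma 2, the first bracket therefore has $L^2$ norm at most $CD^2(\gamma/\sqrt m+\tau/m)$. The second has $L^2$ norm at most $C\gamma D^2/\sqrt m$. By (2), the third has $L^2$ norm at most $\gamma e_T^2$. The total is at most $C\epsilon\gamma D^2\le C\kappa\epsilon\Gamma$.

**Finite differences.** Draw all the matrices in advance. A forward difference with step $\delta$ along a column $g$ has error at most $L\delta\|g\|^2/2$. Each update is Lipschitz with a constant determined by $G_t$. For any $\eta'>0$, we can therefore choose $\delta$ so that $x_T$ and $y_T$ change by at most $\eta'$.

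The output then changes by at most $\eta'(\|\nabla f(x_T)\|+\gamma\|y_T\|)+\gamma\eta'^2$. By Lemma 2, this has $L^2$ norm at most

$$
C\gamma(D\eta'+\eta'^2)\le C\gamma(\epsilon D^2+\eta'^2/\epsilon).
$$

Replacing $\epsilon$ by $\epsilon/(C\kappa)$ and taking $\eta'$ small completes the proof. ∎

### A.3 Proof of Corollary 1

Fix one data point and set $\widehat\Gamma_0=0$. For $j\ge1$, let $\widehat\Gamma_j$ be an estimate with $\|\widehat\Gamma_j-\Gamma\|_{L^2}\le2^{1-j}B$, obtained by the cheaper of Algorithm 1 and the full-gradient iteration. Since $\min\{4^j,dj\}\le2^j\sqrt{dj}$, its cost is at most $C\kappa^42^j(\tau/\gamma+\sqrt{dj})$.

Draw a level $j\ge1$ with probability $\pi_j\propto2^{-3j/2}$ and return

$$
f(0)+(\widehat\Gamma_j-\widehat\Gamma_{j-1})/\pi_j.
$$

The expectation telescopes to $f(0)+\Gamma$. The variance is at most $CB^2\sum_j4^{-j}/\pi_j\le CB^2$. The expected cost is as claimed, because $\sum_j\pi_j2^j\sqrt j<\infty$.

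Let $\widehat\Phi$ be the average of these independent estimates over the $n$ points, and apply Chebyshev's inequality and (1). ∎

### A.4 Proof of Theorem 2

We begin with two observations.

*Adaptive measurements.* Let $u$ be uniform on the unit sphere. Suppose that $w_1,\dots,w_N$ are chosen adaptively from the earlier values $\langle u,w_i\rangle$, and let $\Pi_N$ project onto their span. Then

$$
\mathbb E\|\Pi_Nu\|^2\le N/d.
\tag{4}
$$

To see this, we may assume that $N\le d$ and that the $w_i$ are orthonormal. Given the first $t$ answers, $u-\Pi_tu$ is uniform on a sphere in a space of dimension $d-t$. The next measurement thus multiplies $\mathbb E\|u-\Pi_tu\|^2$ by $1-1/(d-t)$, and these factors telescope to $1-N/d$.

*Coupled runs.* Suppose that two losses have gaps $\Gamma_1\ge(1+4\epsilon)\Gamma_0$, where $\Gamma_0\ge c$ and $\epsilon\le1/4$. For small $\eta$, no output is correct for both. Run an $\epsilon$-estimator on both losses with the same random seed. With probability at least $1/3$ both runs succeed, so their outputs differ. Hence, with probability at least $1/3$, the run on the first loss evaluates a point where the losses differ.

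**Parts (b) and (c).** The gap of the logistic loss is $H(\|g\|)$, where

$$
H(a):=\sup_{t\in\mathbb R}\{\log(1+e^{at})-\log2-t^2/2\}.
$$

The function $H$ is convex, vanishes at $0$ and is positive for $a>0$. Thus $H(a)/a$ is nondecreasing.

For (c), take $g=u/2$ and count $\widehat x$ as one more measurement. Then

$$
h(\widehat x)-f(0)\le H(\|\Pi_{N+1}u\|/2)\le\|\Pi_{N+1}u\|\,\Gamma,
$$

and (4) gives the claim on average over $u$.

For (b), first suppose that $\epsilon\ge C/\sqrt d$. Let $g\sim\mathsf N(0,a^2I/(4d))$, with $a=1$ or $a=1+10\epsilon$. With probability at least $0.99$, the norm $\|g\|$ lies within a factor $1\pm\epsilon$ of $a/2$. For small $\epsilon$ we have $1+10\epsilon>(1+\epsilon)^2/(1-\epsilon)^2$. An $\epsilon$-estimator therefore identifies $a$ with probability at least $0.66$.

After orthonormalization, its $N$ measurements are independent $\mathsf N(0,a^2/(4d))$ variables. The two laws have Kullback–Leibler divergence at most $CN\epsilon^2$, so Pinsker's inequality gives $N\ge c\epsilon^{-2}$. Smaller $\epsilon$ follows by monotonicity, and bounded $d$ from the trivial bound $N\ge1$.

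**Part (a).** By (b), it remains to prove $N\ge c\min\{d,\tau/\epsilon\}$. Fix a smooth function $\Theta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. For $R\ge1$, define

$$
a(x):=\langle u,x\rangle-\frac{\|x\|^2}{4R^2},\qquad
f_0(x):=\langle u,x\rangle,\qquad
f_1:=f_0+2\epsilon\,\Theta(a).
$$

Both penalized problems are maximized at $u$. Their gaps are $1/2$ and $(1+4\epsilon)/2$.

We have $\|\nabla a\|^2=1-a/R^2\le1$ wherever $a\ge0$, and

$$
\nabla^2f_1=2\epsilon\big(\Theta''(a)\nabla a\nabla a^\top-\Theta'(a)I/(2R^2)\big).
$$

Thus $\|\nabla^2f_1\|\le C_1\epsilon$ and $\|\nabla^2f_1\|_{\rm nuc}\le C_1\epsilon(1+d/R^2)$ for an absolute constant $C_1$. Assumption 1 holds if $C_1\epsilon\le1/4$ and $R^2=\max\{1,2C_1\epsilon d/\tau\}$.

Run the algorithm on $f_0$. Every point in the span of its queries satisfies $a(x)\le R^2\|\Pi_Nu\|^2$, while the two losses differ only where $a>1/2$. Coupled runs, (4) and Markov's inequality give $1/3\le2R^2N/d$. ∎

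### A.5 Proof of Proposition 3

By mollifying the activations and passing to the limit in the weak Hessian, we may assume that they are $C^2$. Let $e$ be a unit vector. The standard layerwise Hessian formula (see, for example, [7]) reads

$$
\nabla^2\langle e,F_J\rangle=\sum_{l=1}^JB_l^\top\operatorname{diag}(g_l\odot\sigma_l'')B_l.
$$

Here $B_l$ is the Jacobian of the $l$th pre-activation and $g_l$ is the gradient of $\langle e,F_J\rangle$ with respect to $F_l$. They satisfy $\|B_l\|\le\alpha_l/L_l^0$ and $\|g_l\|\le\alpha/\alpha_l$.

The diagonal matrix has *Frobenius* norm at most $L_l^1\|g_l\|$. Since $\|B^\top MB\|_F\le\|B\|^2\|M\|_F$, the sum has Frobenius norm at most $\alpha S$.

Now let $p$ be the softmax probability vector at the point under consideration, and let $y$ be the label. Then

$$
\nabla^2f=\sum_j(p-e_y)_j\nabla^2F_{J,j}+(DF_J)^\top(\operatorname{diag}p-pp^\top)DF_J.
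\tag{5}
$$

We have $\|p-e_y\|\le\sqrt2$. The matrix $\operatorname{diag}p-pp^\top$ is positive semidefinite with trace at most $1$, so its Frobenius norm is at most $1$. Hence $\|\nabla^2f\|_F\le\sqrt2\alpha S+\alpha^2$. The nuclear norm bound follows from the Cauchy–Schwarz inequality. ∎

### A.6 Proof of Theorem 4

Take $z_0=0$. Let $\sigma$ be the ELU, so that $\sigma(t)=t$ for $t\ge0$ and $\sigma(t)=e^t-1$ otherwise. Define

$$
\psi(t):=\sigma(t)+\sigma(-t)=|t|-1+e^{-|t|},\qquad
\omega(t):=\sigma(t)-\sigma(t-1)+\sigma(-1).
$$

The function $\omega$ is $1$-Lipschitz, with $\omega(0)=0$ and $\omega'(0)=1-1/e$. Moreover,

$$
\omega(t)^2\le\min\{t^2,1\}\le3\psi(t),\qquad\psi(t)\le t^2/2.
$$

For a unit vector $u$ and $b\in(0,1]$, apply $\omega$ coordinatewise and set

$$
p(x):=\langle u,\omega(x)\rangle,\qquad q(x):=\frac1{\sqrt d}\sum_{j=1}^d\psi(x_j),
$$

$$
F^b:=\sigma(p)+\sigma(q-p+b)-\sigma(q-p+1)+1-b.
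$$

The logits $(0,F^b)$, with the first class as label, give the loss $f^b=\log(1+e^{F^b})$. This is an ELU network with two hidden layers. Its first layer computes $\sigma(x)$, $\sigma(-x)$ and $\sigma(x-\mathbf 1)$, and all three weight matrices have norm at most an absolute constant. We can therefore fix an absolute $\gamma\ge50$ with $\bar\gamma\le\gamma/2$.

We have $F^1=\sigma(p)$, and

$$
F^b-F^1=\begin{cases}0&\text{if }p-q\le b,\\ \psi(p-q-b)&\text{if }b\le p-q\le1.\end{cases}
\tag{6}
$$

From now on $b:=1/(100\gamma)$. Write $\Gamma^1$ and $\Gamma^b$ for the two gaps.

**The gaps differ.** Let $x^\star$ be the maximizer for $f^1$. This loss is $1$-Lipschitz, so $\|x^\star\|\le1/\gamma$ and $\Gamma^1\le1/(2\gamma)$. Smoothness gives

$$
\Gamma^1\ge\frac{\|\nabla f^1(0)\|^2}{3\gamma}=\frac{(1-1/e)^2}{12\gamma}\ge\frac1{31\gamma}.
$$

Since $f^1$ is an increasing $1$-Lipschitz function of $p$, we get $1/(31\gamma)\le p(x^\star)\le1$. Also $0\le q(x^\star)\le1/(2\gamma^2)\le b$. Thus $2b\le p-q\le1$ at $x^\star$.

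The function $\log(1+e^t)$ has slope at least $1/2$ for $t\ge0$, so (6) gives $f^b(x^\star)\ge f^1(x^\star)+\psi(b)/2$. As $f^b(0)=f^1(0)$, it follows that $\Gamma^b\ge(1+4\epsilon_0)\Gamma^1$ with $\epsilon_0:=\gamma\psi(b)/4$.

**The difference is hidden.** Draw $u$ uniformly and run the algorithm on $f^1$. An evaluation at $x$ reveals only $\langle u,\omega(x)\rangle$, so (4) applies to the vectors $\omega(x)$. At every evaluated point,

$$
p-q\le\|\Pi_Nu\|\,\|\omega(x)\|-\frac{\|\omega(x)\|^2}{3\sqrt d}\le\frac34\sqrt d\,\|\Pi_Nu\|^2.
$$

By (6) and coupled runs, the right side must exceed $b$ with probability at least $1/3$. Markov's inequality gives $N\ge\frac49b\sqrt d$.

If all evaluated points satisfy $\|x\|\le R$, then also $p-q\le R\|\Pi_Nu\|$. The same argument gives $N\ge b^2d/(3R^2)$. ∎

### A.7 Proof of Lemma 3

The sigmoid satisfies $\sup|\sigma''|=1/(6\sqrt3)<0.097$. By Gershgorin's theorem, $\|\operatorname{diag}p-pp^\top\|\le1/2$. Using these two bounds in (5) gives $\|\nabla^2f\|\le0.97\bar\gamma$.

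For the Taylor tensors we use majorant series. Given an analytic map $\Phi$ between Euclidean spaces and a base point, regard $\Phi_k:=D^k\Phi/k!$ as a linear map on the $k$th Euclidean tensor power. Define

$$
M_\Phi(t):=\sum_{k\ge1}\|\Phi_k\|t^k.
$$

If $\Phi$ is scalar, then $\|\Phi_k\|$ is the Frobenius norm of the tensor.

By the chain rule, $(\Psi\circ\Phi)_k$ is the symmetrization of

$$
\sum_j\ \sum_{k_1+\dots+k_j=k}\Psi_j(\Phi_{k_1}\otimes\dots\otimes\Phi_{k_j}).
$$

Operator norms multiply under tensor products, and symmetrization is an orthogonal projection. Hence $M_{\Psi\circ\Phi}\le M_\Psi\circ M_\Phi$.

**The layers.** For a coordinatewise map, $\Phi_k$ extracts the diagonal of a tensor and rescales it. Its norm is at most $\sup|\sigma^{(k)}|/k!$. The partial fraction expansion $\sigma'(t)=-\sum_{n\in\mathbb Z}(t-i\pi(2n+1))^{-2}$ gives

$$
\frac{|\sigma^{(k)}(t)|}{k!}\le\sum_{n\in\mathbb Z}|\pi(2n+1)|^{-k-1}\le\frac{\pi^{1-k}}4.
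$$

Thus $M_\sigma(t)\le(t/4)/(1-t/\pi)$. By induction, $M_{F_l}(t)\le\alpha_lt/(1-s_lt)$, where $s_0=0$, a sigmoid layer adds $4\alpha_l/\pi$ to $s_{l-1}$, and an identity layer adds nothing. A sigmoid layer contributes $1.6\alpha_l$ to $S$, so $s_J\le0.8S$. Since $1/r=S+\alpha/\sqrt2$,

$$
M_{F_J}(1.05r)\le\frac{1.05\alpha}{0.16S+\alpha/\sqrt2}\le\min\{1.49,\ 7\alpha r\}.
$$

**The softmax.** Changing the logits by $w$ changes the loss by $\Psi(w)=\log\sum_jp_je^{w_j}-w_y$. On the complex polydisc $\max_j|w_j|\le3/2$, the sum has real part at least $e^{-3/2}\cos(3/2)>0$ and modulus at most $e^{3/2}$. So $\Psi$ is holomorphic there and bounded by an absolute constant.

Write $\Psi=\sum_\nu c_\nu w^\nu$. Parseval's identity on the torus gives

$$
\|\Psi_k\|_F^2=\sum_{|\nu|=k}\frac{\nu!}{k!}|c_\nu|^2\le C(3/2)^{-2k}.
$$

Hence $M_\Psi(t)\le Ct$ for $0\le t\le1.49$. Composing the two bounds, $M_f(1.05r)\le C\alpha r\le C\bar\gamma r^2$. ∎

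### A.8 Proof of Theorem 5

We may assume that $\epsilon$ is below a small absolute constant. It suffices to obtain relative error $C\epsilon$. Take $K=T=\lceil C\log(1/\epsilon)\rceil$, $m_t=\lceil\epsilon^{-3/2}\rceil$ for $t<T$, and $m_T=\lceil\epsilon^{-2}\rceil$. We first analyze (3) with exact derivatives.

**Normalization.** If $D=0$, all iterates vanish and the output is exact. Otherwise let $\varrho:=\min\{r,3D\}$. Since $\|\nabla f\|\le\sqrt2\alpha\le\gamma r$, we have $\varrho/3\le D\le\varrho$. Moreover, if $\|w-x^\star\|\le2D$, then $\|\nabla f(w)\|\le3\gamma D$.

The procedure is equivariant under replacing $f$ by $f(\varrho\,\cdot)/(\gamma\varrho^2)$ and $\gamma$ by $1$. For the analysis we may therefore assume $\gamma=\varrho=1$. Then $1/3\le D\le1$, $L\le0.97$, and

$$
\|\nabla f(w)\|\le1\ \text{ whenever }\|w-x^\star\|\le2D,\qquad \|T_k\|_F\le C\,1.05^{-k}.
\tag{7}
$$

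The tensor bound follows from Lemma 3 and $\varrho\le r$ when $k\ge2$, and from the gradient bound when $k=1$. By (2), $\Gamma\ge c$.

Because $f$ is real analytic on $\mathbb R^d$, it equals its Taylor series on $\|w\|<1.05$. Our choice of $K$ therefore ensures that, for real $w$ with $\|w\|\le1.02$,

$$
|P_K(w)-f(w)+f(0)|\le\epsilon,\qquad\|\nabla P_K(w)-\nabla f(w)\|\le\epsilon.
\tag{8}
$$

**Complex noise.** Let $\xi$ be a circular complex Gaussian vector with $\mathbb E\xi\xi^*\preceq s^2I$, where $sK\le1$. For a symmetric tensor $B$ of order $j$, Wick's formula gives

$$
\mathbb E|B[\xi^{\otimes j}]|^2\le j!\,s^{2j}\|B\|_F^2.
$$

Terms of different degrees are orthogonal, because the law of $\xi$ is invariant under multiplication by a phase. Thus, for $\|w\|\le1.02$ and $k\le K$,

$$
\mathbb E\big|T_k[(w+\xi)^{\otimes k}]-T_k[w^{\otimes k}]\big|^2
\le1.02^{2k}\|T_k\|_F^2\sum_{j=1}^k\binom kj^2j!\,s^{2j}
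\le2k^2s^2\,1.02^{2k}\|T_k\|_F^2.
$$

The last step bounds the sum by $e^{k^2s^2}-1$. Applied to each coordinate of the gradient, the same calculation gives this bound with an extra factor $k^2$. Summing the $L^2$ norms over $k$ and using (7),

$$
\|P_K(w+\xi)-P_K(w)\|_{L^2}+\|\nabla P_K(w+\xi)-\nabla P_K(w)\|_{L^2}\le Cs.
\tag{9}
$$

This replaces Lemma 2 and does not involve $\tau$.

**The iteration.** Let $v_t:=\operatorname{Re}\nabla P_K(x_{t-1})$. The proof of Lemma 1 gives $x_t=Q_tv_t+\xi_t$ and $\|y_t\|^2=Q_t\|v_t\|^2$. Here $Q_t$ has mean $1$ and variance $1/m_t$. Given the past and $Q_t$, the noise $\xi_t$ is circular Gaussian with covariance at most $(Q_t\|v_t\|^2/m_t)I$.

Suppose that $\|v_t\|\le1.01$ and $\|v_t-x^\star\|\le D$. Both conditions hold for $v_1=\nabla f(0)$. By (9) and Chebyshev's inequality, with conditional probability at least $1-C\sqrt\epsilon$,

$$
|Q_t-1|\le\sqrt\epsilon,\qquad\|\nabla P_K(x_t)-\nabla P_K(Q_tv_t)\|\le\sqrt\epsilon.
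$$

On this event, $w=Q_tv_t$ satisfies $\|w\|\le1.02$ and $\|w-x^\star\|\le2D$. By (8), $\|v_{t+1}-\nabla f(w)\|\le2\sqrt\epsilon$. By (7) and smoothness,

$$
\|v_{t+1}\|\le1+2\sqrt\epsilon,\qquad\|v_{t+1}-x^\star\|\le0.97\|v_t-x^\star\|+4\sqrt\epsilon.
$$

For small $\epsilon$, both conditions therefore persist. With probability at least $1-CT\sqrt\epsilon\ge0.9$, we reach $\|v_T-x^\star\|\le C\sqrt\epsilon$.

In the last step, (9) and Chebyshev's inequality give $|Q_T-1|\le C\epsilon$ and $|P_K(x_T)-P_K(Q_Tv_T)|\le C\epsilon$ with conditional probability at least $0.9$. By (7) and (8), the output is then within $C\epsilon$ of $h(v_T)-f(0)$. By (2), it is within $C\epsilon\le C'\epsilon\Gamma$ of $\Gamma$.

**Counting evaluations.** Let $a,b,e$ be real vectors. The number $e^\top\nabla P_K(a+ib)$ is a fixed linear combination of the derivatives $\partial_1^j\partial_2^l\partial_3$, with $j+l<K$, of the real function

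$$
(t_1,t_2,t_3)\mapsto f(t_1a+t_2b+t_3e)
$$

at the origin. Finite differences on one $K\times K\times2$ grid approximate all of them.

Computing $y_t$ requires $2m_t$ such numbers, one for the real part and one for the imaginary part of each column of $G_t$. Computing $P_K(x_T)$ takes another $(K+1)^2$ evaluations. The total is at most $CK^2\sum_tm_t\le C\epsilon^{-2}\log^2(1/\epsilon)$.

Finally, draw the matrices in advance. Lemma 3 then gives known bounds on all iterates, on the finite-difference errors and on the local Lipschitz constants of the polynomial updates. We can therefore choose the grid spacing so that the output changes by at most $\eta$. ∎
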